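# One Look Is Not Enough: Tight Barriers to Pruning at Initialization

Claude

*Autonomous unpublished manuscript*

## Abstract

Kumar, Luo and Sellke (2024) proposed that pruning at initialization fails because its masks share too little information with the data. We test this in the setting of their saturating example: a random two-layer ReLU network, pruned from $p$ neurons to $s$ and fitted to $n$ noisy samples. For $n/\log p\le s\le n/2$, every rule that scores the neurons once leaves training error $\Omega(n/(s\log p))$, however it uses the data, and this rate is attained. Repeated scoring reaches error $\exp(-\Omega(s\log p/n))$. At error $(\log p)^{-2}$, one-shot pruning therefore needs $(1-o(1))n$ neurons, as a random mask does, although $O(n\log\log p/\log p)$ suffice. Finding sparse subnetworks with error $\eta$ takes $\log(1/\eta)$ rounds, up to a factor $O(\log\log p)$. Lack of information is not the cause. In high dimension, a sparse one-shot mask with error $\eta$ must share $\Omega(n/\eta)$ nats with the data, while an iterative mask needs only $O(n\log(1/\eta))$.

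## 1. Introduction

Pruning reduces the cost of a neural network by deleting part of it. The saving is largest when the mask is chosen early and cheaply. We distinguish three ways of choosing it:

1. *At random*, ignoring the data.
2. *In one shot*, by scoring each unit and keeping the best, as in SNIP (Lee et al., 2019) and GraSP (Wang et al., 2020).
3. *Iteratively*, by recomputing scores as the mask takes shape, as in the experiments of Frankle and Carbin (2019).

Frankle et al. (2021) found that quite different scores at initialization perform about equally, and all fall short of pruning after training. Kumar, Luo and Sellke (2024), henceforth KLS, offered an explanation. They proved that a sparse network which robustly fits noise needs a large *effective parameter count*: its number of weights plus the mutual information between mask and data. They then posited that masks chosen at initialization lack this information.

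Their theorem applies to all masks alike, so it does not itself separate data-dependent one-shot pruning from iterative pruning. We determine how much stronger it becomes when the way the mask is chosen is taken into account. For one-shot masks, the required effective parameter count grows as $1/\eta$ in the target error $\eta$. For general masks it grows only as $\log(1/\eta)$.

## 2. Related Work

**Laws of robustness.** Bubeck and Sellke (2021) showed that smooth interpolation requires overparameterization. KLS added the mask information, using the method of Russo and Zou (2020) and Xu and Raginsky (2017). Shmalo (2026) removed the weight bound for two-layer piecewise-linear networks. None of these bounds depends on the selection procedure.

**Limits of pruning.** Malach et al. (2020) relate neuron pruning to random features, and Ferré et al. (2026) bound from below the width it needs. These results also apply to every selection rule. Pham et al. (2026) describe wide limits of masks chosen at initialization. We know of no earlier lower bound that covers arbitrary data-dependent scores and separates them from iterative selection.

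**Greedy selection.** The closest upper bounds are those of Ye, Wu and Liu (2020) and Venkataramanan, Sarkar and Tatikonda (2014). The former prove an error $e^{-\lambda s}$ for greedy pruning, with an instance-dependent $\lambda$, and compare it with $O(1/s)$ *upper* bounds for sampling methods. The latter reach the rate-distortion limit by greedy selection from a dictionary with independent Gaussian entries. We identify the exponent for ReLU features, whose coordinates are dependent, and show that no one-shot score escapes the $1/s$ rate.

## 3. Contributions

- We prove a lower bound for every one-shot score, with no restriction on its computational cost or its access to the data. We also give a matching score.
- We determine, up to a factor $O(\log\log p)$, how many rounds are needed to find a sparse subnetwork of given error.
- We show that in high dimension, at equal error, one-shot masks carry more information than iterative ones.

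## 4. Informally Stated Results & Implications

Let $I$ be the mutual information between mask and data, given the initialization. Write $p_{\rm eff}=I+s$, omitting the logarithmic factors that KLS incur from discretization.

**Theorem 4.1 (KLS, informal).** *A sparse network that fits $n$ samples in dimension $d$ to error $\epsilon$ below the noise level has Lipschitz constant $\tilde\Omega(\epsilon\sqrt{nd/p_{\rm eff}})$.*

Our lower bounds concern the training error itself and allow any Lipschitz constant.

**Theorem 4.2 (informal).** *Keep $n/\log p\le s\le n/2$ neurons of a random two-layer ReLU network and fit the output layer. The best one-shot rule has error $\Theta(n/(s\log p))$. Iterative pruning has error $\exp(-\Omega(s\log p/n))$. If $d\ge n\log p$, reaching a small error $\eta$ in one shot requires $p_{\rm eff}=\Omega(n/\eta)$, while iterating requires only $p_{\rm eff}=O(n\log(1/\eta))$.*

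### 4.1 Interpretation of $p_{\rm eff}$

A score can make each kept neuron correlate with the labels. Given the score function and its cutoff, however, the kept neurons are essentially independent, so their remaining components do not cancel. Iteration lets later neurons correct the errors of earlier ones. The quantity $p_{\rm eff}$ counts both uses of information equally, although their effects on the error differ exponentially.

## 5. Theoretical Results

### 5.1 Preliminaries

The data $\mathcal D$ consist of $n$ i.i.d. pairs $(x_i,y_i)$. Put $N=\min(n,d)$ and let $N\to\infty$. We assume:

- **A1.** The covariates lie on the unit sphere of $\mathbb R^d$, have mean zero, and are isoperimetric: $\mathbb P(|f-\mathbb Ef|\ge t)\le2e^{-dt^2/(2c_*L^2)}$ for every $L$-Lipschitz $f$.
- **A2.** The labels lie in $[-1,1]$, and $\sigma^2=\mathbb E\operatorname{Var}(y\mid x)$ is a positive constant.
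- **A3.** $n\le d^\alpha$ for a fixed $\alpha\ge1$, and $n^{10}\le p\le\exp(N^{1/10})$.

Constants $c,C>0$ depend only on $c_*,\sigma,\alpha$ and may change between occurrences.

### 5.2 Notation

The hidden weights $w_1,\dots,w_p$ are i.i.d. from $\gamma=\mathcal N(0,I_d)$, independently of $\mathcal D$. Let $X$ be the matrix with rows $x_i$. Set $\phi(w)=\operatorname{ReLU}(Xw)\in\mathbb R^n$ and $\phi_j=\phi(w_j)$. The error of a mask $S\subset[p]$ is
$$\mathcal L(S)=\min_a\frac1n\Big|y-\sum_{j\in S}a_j\phi_j\Big|^2 .$$
This is the class in Appendix C.1.1 of KLS, with zero biases and trainable output weights. We write $z_i=y_i-\mathbb E[y_i\mid x_i]$ for the noise, $|\cdot|$ for the Euclidean norm, and $|\cdot|_k$ for the $\ell_k$ norm.

Neuron $j$ is described by $\theta_j=(w_j,\zeta_j)$. The i.i.d. variables $\zeta_j$ hold any further randomness, such as an initial output weight, and include a uniform tie-breaker. We set $I=I(S;\mathcal D\mid\theta_1,\dots,\theta_p)$, in nats.

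**Definition 5.1.** A *$T$-round rule* has fixed positive sizes $s_1+\dots+s_T=s$. In round $t$ it does the following.

1. It draws a summary $Z_t$ from a density that may depend on $\mathcal D$, all neurons and the earlier rounds. Replacing up to $s$ neurons not yet kept must change this density by a factor of at most $e^{1/T}$.
2. It chooses any measurable score function of $\theta$, using $\mathcal D$, $Z_1,\dots,Z_t$ and the neurons already kept.
3. It keeps the set $S_t$ of the $s_t$ highest-scoring remaining neurons.

The mask is $S=\bigcup_tS_t$. A rule is *one-shot* if $T=1$.

The condition in step 1 is borrowed from differential privacy (Dwork et al., 2006), and lets a rule run the dense network. For example, a one-shot rule may compute $K$ adaptively chosen averages $\frac1p\sum_j\psi(\theta_j)$ with $|\psi|\le1$, each perturbed by Laplace noise of scale $2Ks/p$. Replacing $s$ neurons changes each of the $K$ conditional densities by a factor of at most $e^{1/K}$.

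Neurons in a two-layer network interact only through such averages. With clipping and this noise, the definition covers neuron-level SNIP ($K=n$) and GraSP ($K=2n$). It also covers $k$ steps of dense gradient descent followed by magnitude pruning and rewinding ($K=nk$). SNIP with zero initial output needs no summary.

### 5.3 One-Shot Setting

**Theorem 5.2.** *Consider any one-shot rule with $s\le(1-N^{-1/4})n$, and let $\Gamma=\frac1n\mathbb E\sum_{j\in S}\langle\phi_j,z\rangle^2$. For $0<\eta\le\sigma^2/4$,*
$$\mathbb P(\mathcal L(S)\le\eta)\le\frac{C}{1-s/n}\sqrt{\frac{\eta\,\Gamma}{n}}+o(1).$$
*Moreover $\Gamma\le Cs\log p$, and if $d\ge s\log p$ then $\Gamma\le Cp_{\rm eff}$.*

The quantity $\Gamma$ measures correlation with noise, which KLS use as an experimental proxy for information. The proof has two steps. First, the neurons kept in one round are nearly an i.i.d. sample.

**Lemma 5.3.** *Fix a round $t$. There is a $\sigma$-field $\mathcal G$, containing $\mathcal D$ and the neurons kept earlier, and a $\mathcal G$-measurable law $\nu$, with the following properties. Given $\mathcal G$, the weights $(w_j)_{j\in S_t}$ have density in $[1/e,e]$ relative to $\nu^{\otimes s_t}$. With probability at least $1-e/p$, we have $\nu\le p^2\gamma$.*

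Second, an i.i.d. sample cannot fit well. Call $X$ *good* if $|\langle x_i,x_j\rangle|\le\rho:=N^{-2/5}$ for all $i\ne j$.

**Lemma 5.4.** *Fix a good $X$, a law $\nu\le p^2\gamma$, and a subspace $V\subset\mathbb R^n$ with $\Delta:=n-\dim V-s\ge nN^{-1/4}$. Fix $y\in\mathbb R^n$, $v\perp V$ and $\eta>0$ with $\kappa:=\langle v,y\rangle-|v|\sqrt{n\eta}>0$. If $\phi_1,\dots,\phi_s$ come from i.i.d. draws from $\nu$, then*
$$\mathbb P\Big(\operatorname{dist}\big(y,V+\operatorname{span}(\phi_1,\dots,\phi_s)\big)^2\le n\eta\Big)\le\frac{Cn}{\kappa\Delta}\sqrt{\eta\, s\,\mathbb E_\nu\langle\phi,v\rangle^2}+\frac1p .$$

The idea is that a good fit needs coefficients of a certain size, so deleting a typical neuron hurts. By exchangeability, adding another draw from $\nu$ helps by a comparable amount. This is impossible if the error is already too small.

### 5.4 Main Result

**Theorem 5.5 (Lower bound).** *Every $T$-round rule with $s\le n/2$ and $T\le\log p$ has $\mathcal L(S)\ge(\log p)^{-CT}$ with probability $1-o(1)$.*

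**Theorem 5.6 (Upper bounds).** *Let $1\le T\le s\le n$. The following hold conditionally on any dataset with good $X$.*

*(a) Some $T$-round rule satisfies*
$$\mathbb E\,\mathcal L(S)\le\Big(\frac{CnT}{s\log p}\Big)^T.$$

*(b) An $s$-round greedy rule, running in time $\operatorname{poly}(n,d,p)$, satisfies $\mathcal L(S)\le\exp(-cs\log p/n)$ with probability $1-o(1)$.*

Part (a) with $T=1$ matches Theorem 5.2. We say that a rule *reaches* $\eta$ if $\mathbb P(\mathcal L(S)\le\eta)\ge1/2$.

**Corollary 5.7.**

1. *(Neurons.) Let the labels be uniform signs independent of the covariates, and let $\eta=(\log p)^{-2}$. One-shot rules need $s\ge(1-o(1))n$ to reach $\eta$. A random mask reaches it with $s\le n$. The greedy rule reaches it with $s=O(n\log\log p/\log p)$.*
2. *(Rounds.) Let $\eta\to0$ with $\log(1/\eta)=o(\log p)$. Some rule reaches $\eta$ with $o(n)$ neurons in $O(\log(1/\eta))$ rounds. Any rule reaching it with $s\le n/2$ uses $\Omega(\log(1/\eta)/\log\log p)$ rounds.*
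3. *(Information.) Let $d\ge n\log p$ and $C/\log p\le\eta\le\sigma^2/4$. One-shot rules with $s\le n/2$ that reach $\eta$ exist, and all of them have $I\ge cn/\eta-n/2$. The greedy rule reaches $\eta$ with $p_{\rm eff}\le Cn\log(1/\eta)$.*

When $p=\exp(N^{1/10})$, the gap in part 1 is polynomial in $n$. At that width, part 2 with $\log(1/\eta)=N^{1/20}$ gives a polynomial lower bound on the number of rounds.

### 5.5 Discussion

**Brute force search.** No search improves Theorem 5.6(b) beyond constants when the labels are uniform on $[-1,1]$, independent of the covariates, and $s\le n/2$. The points of the cube within $\sqrt{n\eta}$ of an $s$-dimensional subspace lie in a product of two balls of volume at most $C^n\eta^{n/4}$. A union bound over at most $p^s$ masks gives $\min_S\mathcal L(S)\ge cp^{-4s/n}$ with high probability.

**The role of dense training.** A dense training run that obeys step 1 leaves a rule one-shot, so Theorem 5.2 still applies. In this model the gain comes from seeing which neurons have already been kept.

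**Limitations.** We prune whole neurons, keep the surviving hidden weights at their initial values, and measure training error, as in the memorization experiments of KLS. Scores that couple neurons in exact arithmetic are outside Definition 5.1. So is iterative magnitude pruning, about which we make no claim. The bound in terms of $I$ needs $d\ge s\log p$. The other bounds hold for all $n\le d^\alpha$.

## A. Estimates for ReLU Features

By A1, $X$ is good except with probability $n^2e^{-cN^{1/5}}\le1/p$. In this appendix $X$ is fixed and good, so $\|X\|^2\le1+n\rho\le2n\rho$. Probabilities refer to $w\sim\gamma$, and $\|\cdot\|_m$ is the $L^m$ norm. Fix $\ell=\lceil100\alpha\rceil$ and an even integer $q\in[\frac1{10}\log p,\frac15\log p]$. Write $F_r=\langle r,\phi(w)\rangle$ and $\mathbf K=\mathbb E\phi\phi^\top$.

We use Gaussian concentration, the Poincaré inequality, and three standard forms of hypercontractivity:

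- The Gaussian noise operator satisfies $\|U_{1/\sqrt{m-1}}f\|_m\le\|f\|_2$ for $m\ge2$.
- Gaussian polynomials of degree at most $\ell$ satisfy $\|f\|_q\le q^{\ell/2}\|f\|_2$.
- Rademacher sums satisfy $\|G\|_m\le\sqrt{(m-1)/(q-1)}\,\|G\|_q$ for $m\ge q$.

The first lemma is a moment bound of the type in Taqqu (1977).

**Lemma A.1.** *Let $i_1,\dots,i_m$ be distinct, with $m\le4q$. Suppose $b$ of the functions $f_1,\dots,f_m$ are orthogonal, under $\mathcal N(0,1)$, to all polynomials of degree below $\ell$. Then*
$$\Big|\mathbb E\prod_kf_k(\langle x_{i_k},w\rangle)\Big|\le n^{-10b}\prod_k\|f_k\|_2 .$$

*Proof.* The case $m=1$ is immediate. Otherwise let $\Sigma$ be the Gram matrix of the $x_{i_k}$ and put $\tau=m\rho$. Then $\Sigma=(1-\tau)I_m+\tau\Sigma'$, where $\Sigma'$ has unit diagonal and is diagonally dominant, hence is a correlation matrix.

Integrating out the independent part replaces each $f_k$ by $U_{\sqrt\tau}f_k$. Hölder's inequality and hypercontractivity bound the expectation by $\prod_k\|U_{\sqrt{\tau(m-1)}}f_k\|_2$. Each of the $b$ special factors gains $(m^2\rho)^{\ell/2}\le N^{-\ell/10}\le n^{-10}$. ∎

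**Lemma A.2.** *There is a constant $\lambda>0$ such that every orthogonal projection $P$ of rank $k\ge nN^{-1/4}/2$ satisfies $\mathbb P(|P\phi|^2\le\lambda k/4)\le p^{-4}$.*

*Proof.* We have $\mathbf K=\sum_jh_j^2(XX^\top)^{\circ j}$, where $h_j$ are the Hermite coefficients of ReLU and $\circ j$ denotes the entrywise power. Every term is positive semidefinite. ReLU is not a polynomial, so $h_j\ne0$ for some fixed $j\ge\ell$. Since $n\rho^j\le1/2$, Gershgorin's theorem gives $\mathbf K\succeq\lambda I_n$ with $\lambda=h_j^2/2$. Thus $\mathbb E|P\phi|^2\ge\lambda k$.

The map $w\mapsto|P\phi(w)|$ is $\|X\|$-Lipschitz, and $\|X\|^2=o(k)$. By the Poincaré inequality its mean is at least $0.9\sqrt{\lambda k}$. Concentration bounds the probability by $e^{-ck/(n\rho)}\le e^{-cN^{3/20}}\le p^{-4}$. ∎

**Lemma A.3.** *Let $V_0$ be spanned by the top $\lceil n/\log p\rceil$ eigenvectors of $\mathbf K$. For every unit $r\perp V_0$ and every law $\nu\le p^2\gamma$, we have $\mathbb E_\nu F_r^2\le(\log p)^C$.*

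*Proof.* Since $\operatorname{tr}\mathbf K=n/2$, we have $\|F_r\|_2^2\le\log p$. Split ReLU into its Hermite part of degree below $\ell$ and a remainder $\psi$. Split $F_r=F^{\rm lo}+F^{\rm hi}$ accordingly. The part $F^{\rm lo}$ is an orthogonal projection of $F_r$, so $\|F^{\rm lo}\|_q\le q^{\ell/2}\sqrt{\log p}$.

Expand $\mathbb E(F^{\rm hi})^q$ over index tuples, grouped by their at most $q^q$ patterns of equal indices. We have $\|\psi\|_m\le(Cm)^{\ell/2}$. By Lemma A.1, each tuple has expectation at most $(Cq)^{\ell q/2}$ in absolute value, times $n^{-10}$ for each index that occurs once. Summing over such an index contributes $n^{-10}|r|_1\le1$. Summing over an index of multiplicity $k\ge2$ contributes $\sum_i|r_i|^k\le1$. Hence $\|F^{\rm hi}\|_q\le q(Cq)^{\ell/2}$.

Finally, Hölder's inequality gives $\mathbb E_\nu F_r^2\le p^{4/q}\|F_r\|_q^2$, and $p^{4/q}\le e^{40}$. ∎

Call $w$ *regular* if $|\phi(w)|_4^2\le7\sqrt n$. Define
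$$\mathcal B=\{u:|u|_\infty\le1,\ |u|\le\sqrt q\},\qquad h(r)=\max_{u\in\mathcal B}\langle r,u\rangle .$$
For independent coordinates, estimates like the next one are due to Montgomery-Smith (1990) and Litvak et al. (2005).

**Lemma A.4.** *There is a constant $c_0>0$ such that, for every $r$, with probability at least $p^{-1/2}$ the weight $w$ is regular and $|F_r|\ge c_0h(r)$.*

*Proof.* Assume $|r|=1$.

*Step 1: a test function.* Let $P_*$ be a best $L^1(\mathcal N(0,1))$ approximation to $|t|$ by polynomials of degree below $\ell$. By symmetry and convexity we may take it even, and then $|t|-P_*(t)$ has finitely many zeros. Let $\chi$ be the sign of this difference. First-order optimality makes $\chi$ orthogonal to all polynomials of degree below $\ell$. Therefore
$$b_0:=\mathbb E[\chi\cdot\operatorname{ReLU}]=\tfrac12\big\||t|-P_*\big\|_1>0 .$$

Put $\chi_i=\chi(\langle x_i,w\rangle)$ and $G=\sum_ir_i\chi_i$. Let $G_0=\sum_ir_i\varepsilon_i$, with independent uniform signs $\varepsilon_i$, and let $M=\|G_0\|_q\ge1$.

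For $u\in\mathcal B$, the density $D=\prod_i(1+u_i\varepsilon_i)$ has $\|D\|_1=1$ and $\|D\|_2\le e^{q/2}$. Interpolation gives $\|D\|_{q/(q-1)}\le e$. Thus $\langle r,u\rangle=\mathbb E[DG_0]\le eM$, and so $M\ge h(r)/e$.

*Step 2: moments.* Since $\chi_i^2=1$, we have $G^m=\sum_{|A|\le m}c_A\chi_A$, where $\chi_A=\prod_{i\in A}\chi_i$ and $c_A=\mathbb E[G_0^m\varepsilon_A]$. Note that $|c_A|\le\mathbb E|G_0|^m$ and $\sum_{A\ne\emptyset}n^{-10|A|}\le2n^{-9}$. Lemma A.1 therefore gives $\mathbb EG^m\le2\mathbb EG_0^m$ for even $m\le4q$.

Now take $m=q-1$, so that only sets of odd size occur, and expand
$$\mathbb E[F_rG^{q-1}]=\sum_{i,A}r_ic_A\,\mathbb E\big[\operatorname{ReLU}(\langle x_i,w\rangle)\chi_A\big].$$
The terms with $A=\{i\}$ sum to $b_0M^q$. In every other term the expectation is at most $n^{-10|A\setminus\{i\}|}$ in absolute value, with $A\setminus\{i\}\neq\emptyset$. These terms total at most $4n^{-9}\sqrt n\,M^{q-1}$. Hence $\mathbb E[F_rG^{q-1}]\ge b_0M^q/2$.

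*Step 3: the tail.* Let $\beta=\mathbb P(|F_r|>b_0M/8)$. We have $\mathbb E|G|^{q-1}\le2M^{q-1}$ and $\|F_r\|_4\le2\sqrt n$. Hypercontractivity gives $\|G^{q-1}\|_4\le2(2M)^{q-1}$. By Hölder's inequality,
$$\tfrac12b_0M^q\le\tfrac14b_0M^q+4\sqrt n\,(2M)^{q-1}\sqrt\beta .$$
Thus $\beta\ge c4^{-q}/n\ge2p^{-1/2}$. Take $c_0=b_0/(8e)$.

*Step 4: regularity.* The map $w\mapsto|Xw|_4$ has mean at most $(3n)^{1/4}$. Its Lipschitz constant is at most $\|(XX^\top)^{\circ2}\|^{1/4}\le(1+n\rho^2)^{1/4}$. It therefore exceeds $2(3n)^{1/4}$ with probability at most $e^{-cN^{2/5}}\le p^{-1/2}$. Otherwise $w$ is regular. ∎

## B. Proofs of the Lower Bounds

### B.1 Proof of Lemma 5.3

Let $\pi$ be the law of $\theta_j$. Let $B$ be the set of values $\theta$ that would have ranked below all neurons of $S_{t'}$ in every round $t'<t$. Put
$$\tau(\theta)=\pi\{\theta'\in B:\theta'\text{ outranks }\theta\text{ in round }t\}.$$
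Both $B$ and $\tau$ are determined by $\mathcal D$, $Z_{\le t}$ and the neurons kept earlier.

Let $\mathcal G$ be generated by $\mathcal D$, $Z_{\le t}$, the sets $S_1,\dots,S_t$, and all $\theta_j$ with $j\notin S_t$. Let $j_*$ be the best neuron left after round $t$. Let $A$ be the set of values in $B$ that outrank it, so that $\pi(A)=\tau(\theta_{j_*})$.

Given $\mathcal G$, the density of $(\theta_j)_{j\in S_t}$ relative to $\pi^{\otimes s_t}$ is proportional to $\prod_j\mathbf 1_A(\theta_j)$ times the likelihood of $Z_{\le t}$. That likelihood varies by a factor of at most $e$. The first claim follows, with $\nu$ the $w$-marginal of $\pi(\cdot\mid A)$. Moreover $\nu\le\gamma/\pi(A)$.

For a fixed history, the tie-breaker ensures that $\pi\{\theta\in B:\tau(\theta)\le p^{-2}\}\le p^{-2}$. Fix $j$, and consider a modified run in which $j$ is barred from selection and the summaries use an independent copy of $\theta_j$. In that run, $\theta_j$ is independent of the history.

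In the true run, $j$ survives to round $t$ exactly when the earlier selections are the best among the other neurons and $\theta_j\in B$. On this event the true joint density is at most $e$ times the modified one. So $j$ survives with $\tau(\theta_j)\le p^{-2}$ with probability at most $ep^{-2}$. Summing over $j$ gives $\mathbb P(\pi(A)\le p^{-2})\le e/p$. ∎

### B.2 Proof of Lemma 5.4

Leave-one-out identities for random projections appear in Dereziński et al. (2020). We combine one with a telescoping sum.

Extend the sample to $m=s+\lfloor\Delta/2\rfloor$ draws. Let $R_j$ be $1/n$ times the squared distance from $y$ to $V+\operatorname{span}(\phi_1,\dots,\phi_j)$. Let $R_{j,i}$ be the same quantity with $\phi_i$ omitted.

The space spanned by $V$, $y$ and all $\phi_k$ with $k\ne i$, $k\le m$, has codimension at least $\Delta/2$. It is independent of $\phi_i$. By Lemma A.2 and $\nu\le p^2\gamma$, each $\phi_i$ has squared distance at least $u:=\lambda\Delta/8$ from its space, except with total probability $np^{-2}\le1/p$. Let $E$ be the event that this holds and $R_s\le\eta$.

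Work on $E$, fix $s<j\le m$, and let $a\in\mathbb R^j$ be the least-squares coefficients of $\phi_1,\dots,\phi_j$. Put $\Psi(t)=t/(t+\eta)$. We claim that for each $i\le j$,
$$\Psi(R_{j,i})-\Psi(R_j)\ge\frac{ua_i^2}{4n\eta}.\tag{1}$$

Project $y$ and $\phi_i$ orthogonally to $V$ and the other $j-1$ features, obtaining $y'$ and $\phi'$. If $y'=0$, then $a_i=0$ and (1) is trivial. Otherwise let $\omega$ be the angle between $y'$ and $\phi'$. Then
$$n(R_{j,i}-R_j)=a_i^2|\phi'|^2,\qquad R_j=R_{j,i}\sin^2\omega,\qquad|\phi'|^2\sin^2\omega\ge u .$$
Hence $R_j>0$ and $R_{j,i}-R_j\ge ua_i^2R_{j,i}/(nR_j)$. It follows that
$$\Psi(R_{j,i})-\Psi(R_j)\ge\frac{ua_i^2}{n}\cdot\frac{\eta}{R_j(R_j+\eta)}\cdot\Psi(R_{j,i})\ge\frac{ua_i^2}{n}\cdot\frac{\eta}{(R_j+\eta)^2}.$$
Since $R_j\le\eta$, this proves (1).

Next, $v\perp V$ and the residual has norm at most $\sqrt{n\eta}$. Thus $\sum_ia_i\langle\phi_i,v\rangle\ge\kappa$, and so $|a|^2\ge\kappa^2/\sum_{i\le j}\langle\phi_i,v\rangle^2$. Writing $g=\mathbb E_\nu\langle\phi,v\rangle^2$, Cauchy–Schwarz gives
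$$\mathbb E[\mathbf 1_E|a|^2]\ge\frac{\kappa^2\,\mathbb P(E)^2}{jg}.$$

The left side of (1) is nonnegative off $E$ as well, and $R_{j,i}$ has the law of $R_{j-1}$. Averaging (1) over $i$ therefore yields
$$\mathbb E\Psi(R_{j-1})-\mathbb E\Psi(R_j)\ge\frac{u\kappa^2\,\mathbb P(E)^2}{4n\eta g\,j^2}.$$
Summed over $s<j\le m$, the left side is at most $1$. Also
$$\sum_{j=s+1}^mj^{-2}\ge\frac{m-s}{(s+1)(m+1)}\ge\frac{\Delta}{6sn}.$$
Hence $\mathbb P(E)^2\le C\eta sn^2g/(\kappa\Delta)^2$, which proves the lemma. ∎

### B.3 Proof of Theorem 5.2

With probability $1-o(1)$, the matrix $X$ is good, $\nu\le p^2\gamma$, and
$$\langle z,y\rangle\ge0.9\sigma^2n,\qquad|z|^2\le1.1\sigma^2n.\tag{2}$$
These events are $\mathcal G$-measurable. Apply Lemma 5.4 with $V=\{0\}$ and $v=z$. By (2) and $\eta\le\sigma^2/4$, we have $\kappa\ge\sigma^2n/3$.

Lemma 5.3 transfers the resulting probability bound to the true mask, at the cost of a factor $e$. It also gives
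$$s\,\mathbb E_\nu\langle\phi,z\rangle^2\le e\,\mathbb E\Big[\sum_{j\in S}\langle\phi_j,z\rangle^2\,\Big|\,\mathcal G\Big].$$
Taking expectations and using Jensen's inequality proves the first claim.

*The bound $\Gamma\le Cs\log p$.* Given $X$ and the weights, the $z_i$ are independent, centered and bounded. The subgaussian maximal inequality and Gaussian concentration give
$$\mathbb E\max_j\langle\phi_j,z\rangle^2\le C\log p\cdot\mathbb E\max_j|Xw_j|^2\le C\log p\,\big(n+\mathbb E\|X\|^2\log p\big).$$
Since $\|X\|^2\le n$ always, we have $\mathbb E\|X\|^2\le2n\rho+n/p$. The right side is thus at most $Cn\log p$, as required. The same argument with $\|X\|^2\le n$ gives $(\mathbb E\max_j\langle\phi_j,z\rangle^4)^{1/2}\le Cn\log^2p$.

*The bound $\Gamma\le Cp_{\rm eff}$.* Let $W_A$ have rows $w_j$, $j\in A$. For each $A$ of size $s$, the Gaussian matrix bound states that $\mathbb P(\|W_A\|>\sqrt d+\sqrt s+t)\le e^{-t^2/2}$. Take $t=2\sqrt{s\log p}$ and use $d\ge s\log p$. Except with probability $1/p$, all these matrices have norm at most $4\sqrt d$. By the fourth-moment bound, the exceptional event contributes at most $Cs\log^2p/\sqrt p\le s$ to $\Gamma$.

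Fix an initialization outside that event. Let $\mu_A=\mathbb E_x\operatorname{ReLU}(W_Ax)$, and decompose
$$(\langle\phi_j,z\rangle)_{j\in A}=\mu_A\sum_iz_i+\xi_A,\qquad\xi_A=\sum_iz_i\big(\operatorname{ReLU}(W_Ax_i)-\mu_A\big).$$
By A1, $|\mu_A|^2\le Cs$ for all $A$. So the first term has expected squared norm at most $Csn$, even for $A=S$.

For fixed $A$ and a unit vector $a$, the function $\langle a,\operatorname{ReLU}(W_Ax)\rangle$ is $4\sqrt d$-Lipschitz. By A1, $\langle a,\xi_A\rangle$ is a sum of $n$ independent centered $C$-subgaussian variables. Averaging its moment generating function over a Gaussian vector $a$ gives $\mathbb E\exp(|\xi_A|^2/(Cn))\le e^s$.

We now use the Donsker–Varadhan inequality, $\mathbb E_Pf\le\operatorname{KL}(P\|Q)+\log\mathbb E_Qe^f$. Take $P$ to be the joint law of $(S,\mathcal D)$ given the initialization, and $Q$ the product of its marginals. Averaging over these initializations, the contribution of $|\xi_S|^2$ is at most $Cn(I+s)$. ∎

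### B.4 Proof of Theorem 5.5

Let $V_t$ be spanned by $V_0$ from Lemma A.3 and the features kept in the first $t$ rounds. Put $R_t=\operatorname{dist}(y,V_t)^2/n$, so that $\mathcal L(S)\ge R_T$.

The space $V_0$ depends only on $X$, so the projection $Pz$ of the noise onto it has $\mathbb E|Pz|^2\le\dim V_0=o(n)$. By (2), with probability $1-o(1)$,
$$R_0\ge\frac{\langle z-Pz,y\rangle^2}{n|z|^2}\ge\frac{\sigma^2}{2}.$$

In round $t$, suppose that $R_{t-1}>0$, that $X$ is good and that $\nu\le p^2\gamma$. Apply Lemma 5.4 with $V=V_{t-1}$, with $v$ the unit vector along the residual of $y$, and with $\eta=\delta R_{t-1}$ for some $\delta\le1/4$. Then $\kappa\ge\sqrt{nR_{t-1}}/2$ and $\Delta\ge n/3$. Lemmas 5.3 and A.3 give
$$\mathbb P(R_t\le\delta R_{t-1}\mid\mathcal G)\le C\sqrt{\delta(\log p)^C}+e/p .$$
For $\delta=(\log p)^{-C'}$ with $C'$ large, this is at most $(\log p)^{-2}$. A union bound over $T\le\log p$ rounds gives $R_T\ge\delta^T\sigma^2/2$ with probability $1-o(1)$. ∎

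## C. Proofs of the Upper Bounds and the Corollary

### C.1 Proof of Theorem 5.6

We track residuals in $\ell_4$, following the $\ell_p$ approximation method of Donahue et al. (1997). Note that $|r|^2/n\le|r|_4^2/\sqrt n$ and $|y|_4^2\le\sqrt n$. Differentiating twice gives, for $r\ne0$,
$$|r+v|_4^2\le|r|_4^2+\frac{2\langle r^3,v\rangle}{|r|_4^2}+3|v|_4^2,\tag{3}$$
where $r^3$ is taken entrywise. Since $q\le\sqrt n$, we also have
$$u(r):=\frac{\sqrt q\;r}{n^{1/4}|r|_4}\in\mathcal B .$$

Use $\zeta_j$ to assign each neuron to one of $T$ blocks uniformly at random, with $T=s$ in part (b). Except with probability $e^{-\sqrt p}$, every block has at least $p/(2T)\ge p^{0.9}/2$ neurons. In round $t$, neurons outside block $t$ receive score $-1$, and those inside receive nonnegative scores. Block $t$ is thus independent of the current residual $r$. We may assume $r\ne0$. No summaries are used.

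**Part (b).** Give a regular neuron the score $|\langle r^3,\phi_j\rangle|$, and give the others score zero. By Lemma A.4, except with probability $\exp(-p^{0.4}/2)$, the winner is regular and its score is at least
$$c_0\langle r^3,u(r)\rangle=c_0\sqrt q\,n^{-1/4}|r|_4^3 .$$
Subtract from $r$ the multiple of its feature that minimizes the right side of (3). This reduces $|r|_4^2$ by at least
$$\frac{\langle r^3,\phi_j\rangle^2}{3|r|_4^4|\phi_j|_4^2}\ge\frac{c_0^2q}{21n}\,|r|_4^2 .$$
Iterating $s$ times proves (b).

**Part (a).** We use Maurey's sampling argument (Pisier, 1981), implemented by priority sampling (Duffield et al., 2007). Let $\mathcal K$ be the set of vectors $\mathbb E_\gamma[g\phi]$, where $g$ is supported on regular weights, $|g|\le\sqrt p$ and $\mathbb E|g|\le1$. It is convex and compact.

For any $r$, let $A$ be the event in Lemma A.4 and take $g=\operatorname{sign}(F_r)\mathbf 1_A/\gamma(A)$. This shows that the support function of $\mathcal K$ is at least $c_0h$. Hence $c_0\mathcal B\subset\mathcal K$.

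Let $r$ be the $\ell_4$-smallest residual of $y$ using the neurons kept so far. Choose the admissible $g$ of least $L^2$ norm with $\mathbb E[g\phi]=c_0u(r)$, and put $b=\mathbb E|g|\le1$. Comparing $\ell_4$ norms gives $b\ge c/\sqrt n$.

Score neuron $j$ by $|g(w_j)|/U_j$, where $U_j$ is an independent uniform variable on $(0,1)$ stored in $\zeta_j$. Keep $k$ neurons, where $k\in\{\lfloor s/T\rfloor,\lceil s/T\rceil\}$ and the sizes sum to $s$.

A score exceeds $\sqrt p$ with probability $b/\sqrt p$. So more than $k$ scores do, except with probability $\exp(-p^{0.3})$. Condition on the $(k+1)$-st largest score, and suppose it is at least $\sqrt p$. The kept weights are then i.i.d. with law $|g|\gamma/b$. Give them the coefficients
$$a_j=\frac{b\,n^{1/4}|r|_4}{c_0k\sqrt q}\operatorname{sign}g(w_j).$$
Then $\sum_ja_j\phi_j$ has mean $r$. Applying (3) successively to its independent centered summands gives
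$$\mathbb E\Big|r-\sum_ja_j\phi_j\Big|_4^2\le3k\cdot4a_j^2\cdot7\sqrt n\le\frac{84n}{c_0^2qk}\,|r|_4^2 .$$

On the exceptional event the optimal residual does not increase. Each round therefore multiplies $\mathbb E|r|_4^2$ by at most $CnT/(s\log p)$. For $C\ge1$ the claimed bound is at least $(T/\log p)^T\ge1/p$, so the chance of an undersized block is absorbed into the constant. ∎

### C.2 Proof of Corollary 5.7

**Part 1.** Fix $\epsilon>0$. For $s\le(1-\epsilon)n$, Theorem 5.2 bounds the success probability of a one-shot rule by $C/(\epsilon\sqrt{\log p})+o(1)$.

For a random mask, take $s=\lfloor(1-N^{-1/4})n\rfloor$. Given a good $X$, Lemma A.2 shows that its features are linearly independent except with probability $np^{-4}$. They are independent of the labels, so the expected error is $O(N^{-1/4})$. This is $o(\eta)$, because $\eta\ge N^{-1/5}$.

The greedy claim is Theorem 5.6(b).

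**Part 2.** In Theorem 5.6(a), take $T=\lceil2\log(1/\eta)\rceil$ and $s=T\lceil eCn/\log p\rceil=o(n)$. The expected error is at most $e^{-T}\le\eta^2$, and Markov's inequality applies. The lower bound follows from Theorem 5.5 when $T\le\log p$, and is automatic otherwise.

**Part 3.** Existence follows from Theorem 5.6(a) with $T=1$ and $s=\lfloor n/2\rfloor$. Theorem 5.2 forces $I+s\ge cn/\eta$. The greedy rule needs only $s=\lceil Cn\log(1/\eta)/\log p\rceil$ neurons, and every mask of that size has $I\le s\log p$. ∎
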